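# Sharp Degeneracy Thresholds for Semi-Implicit Variational Inference with Gaussian Conditionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp lower bounds are established on the number $K$ of auxiliary samples that semi-implicit variational inference (SIVI) needs before it differs at all from Gaussian variational inference. We consider a log-concave posterior, a Gaussian conditional with a learned full covariance matrix, and an arbitrary mixing distribution on its mean. Suppose that, in the coordinates of the best Gaussian approximation, the third derivative of the log posterior is bounded by a sufficiently small $\beta$. Then, in every dimension, that Gaussian is the unique global maximizer of the surrogate evidence lower bound whenever $K+1\le 2/(3\beta)$. For smooth fixed-dimensional posteriors based on $n$ observations, with skewness coefficient $\tau>0$, this degeneracy ends at $K\sim c\sqrt n/\tau$, where $c\approx5.13$. For exactly symmetric posteriors it ends at order $n$ or $n^{3/2}$, according to the sign of the excess kurtosis, and both constants are identified. In the skewed case we also find the limiting error of SIVI when $K$ is proportional to $\sqrt n$.

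## 1. Introduction

Variational inference (VI) approximates a posterior by maximizing the evidence lower bound (ELBO) over a tractable family. Gaussians are a standard choice, but cannot represent skewness or excess kurtosis. To capture such features, Yin & Zhou (2018) proposed semi-implicit VI (SIVI), which draws the parameter of an explicit conditional distribution from a flexible mixing distribution. As the resulting ELBO is intractable, SIVI maximizes a surrogate that uses $K$ additional draws of that parameter.

Yin & Zhou (2018, Proposition 1) prove that the surrogate is degenerate at $K=0$: the best mixing distribution is a point mass, and SIVI reduces to ordinary VI. They introduce the additional draws to prevent this. Those draws contribute a regularizer that is positive for every nondegenerate mixture once $K\ge1$, and the surrogate tends to the ELBO as $K\to\infty$. Neither fact says when the degeneracy ends. The standard limitation, that the regularizer is at most $\log(K+1)$, does not say so either, and it is vacuous when Gaussian VI is already within $\log(K+1)$ nats of the posterior.

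We show that exact degeneracy persists up to a large threshold, and we compute it. We work with the variational family that Yin & Zhou use for Bayesian logistic regression, in which the mean of a Gaussian is mixed and its full covariance matrix is learned. All mixing distributions are allowed, so no choice of network avoids our lower bounds.

For log-concave posteriors with bounded higher derivatives, we obtain three results: 1) a dimension-free lower bound on the threshold, optimal up to a factor of eight, when the third derivative is small; 2) its exact large-sample asymptotics in fixed dimension, of order $n^{1/2}$ for skewed posteriors and of order $n$ or $n^{3/2}$ for symmetric ones with positive or negative excess kurtosis; and 3) in the skewed case, the exact limiting error beyond the threshold. In that case the error of SIVI is negligible relative to that of Gaussian VI if and only if $K/\sqrt n\to\infty$.

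## 2. Semi-Implicit Variational Inference

### 2.1. Surrogate ELBO

Let $p$ be the posterior given data $\boldsymbol x$, let $q_\psi$ be the conditional density, and let $\mu$ be the mixing distribution. Throughout, $N=K+1$. For independent $\psi_1,\dots,\psi_N\sim\mu$, put
$$h=\mathbb E\,q_\psi,\qquad \tilde h=\frac1N\sum_{k=1}^Nq_{\psi_k}.$$
The surrogate ELBO is $\underline{\mathcal L}_K=\mathbb E\,\mathbb E_{z\sim q_{\psi_1}}\log[p(\boldsymbol x,z)/\tilde h(z)]$. By exchangeability, its gap $\mathcal E_K=\log p(\boldsymbol x)-\underline{\mathcal L}_K$ satisfies
$$\mathcal E_K=\mathbb E\,\mathrm{KL}(\tilde h\|p)=\mathrm{KL}(h\|p)+D_K=\mathbb E\,\mathrm{KL}(q_\psi\|p)-B_K.\tag{1}$$
Here $D_K=\mathbb E\,\mathrm{KL}(\tilde h\|h)$ is the bias of the surrogate, and $B_K=\mathbb E\,\mathrm{KL}(q_{\psi_1}\|\tilde h)\in[0,\log N]$ is its regularizer. The gap is nonincreasing in $K$ (Molchanov et al., 2019), because KL is convex and an average is the mean of its leave-one-out averages.

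### 2.2. Gaussian Conditionals

Unless stated otherwise, $q_\psi=\mathcal N(\psi,\Sigma)$ on $\mathbb R^d$, and SIVI optimizes over all $\mu$ and all $\Sigma\succ0$. We assume $p\propto e^{-V}$, where $V\in C^3$ is convex and has a bounded third derivative.

The function $(m,A)\mapsto\mathrm{KL}(\mathcal N(m,A^2)\|p)$ is convex over $A\succ0$ (Challis & Barber, 2013). Since $e^{-V}$ is integrable, $V$ grows at least linearly, so this function is also coercive and strictly convex. There is thus a unique best Gaussian. We make an affine change of variables so that it is $\gamma=\mathcal N(0,I)$, and we write $\Delta=\mathrm{KL}(\gamma\|p)$ and $Z\sim\gamma$. In these *standard coordinates*, stationarity reads
$$\mathbb E\nabla V(Z)=0,\qquad\mathbb E\nabla^2V(Z)=I.\tag{2}$$

We call SIVI *degenerate at $K$* if $(\mu,\Sigma)=(\delta_0,I)$ is the unique global maximizer of $\underline{\mathcal L}_K$. By monotonicity, this happens exactly when $K<K_c$, for a threshold $K_c\in\{1,2,\dots,\infty\}$.

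For a symmetric tensor $A$ of order $k$, write $A[y^k]=\langle A,y^{\otimes k}\rangle$, $\|A\|_{\rm op}=\max_{|e|=1}|A[e^k]|$, and $\|A\|_F^2=\langle A,A\rangle$. Norms and inner products of functions are in $L^2(\gamma)$, and $\|\cdot\|_4$ is the $L^4(\gamma)$ norm. The Hermite tensors $\mathrm{He}_k$ satisfy
$$\|\langle A,\mathrm{He}_k\rangle\|^2=k!\,\|A\|_F^2,\qquad\mathbb E\langle A,\mathrm{He}_k(y+Z)\rangle=A[y^k].$$

## 3. Degeneracy of the Surrogate ELBO

We begin with a criterion for general conditionals, then bound $K_c$ in arbitrary dimension, and finally determine its large-sample behavior. The proofs appear in Appendix A.

### 3.1. An Exact Criterion

**Proposition 1.** *Let $\{q_\psi\}$ be any fixed measurable family of densities, and let $\Delta_*=\mathrm{KL}(q_{\psi_*}\|p)<\infty$. Define*
$$\phi_K(\psi)=N\left[\mathrm{KL}\Big(\frac{q_\psi+Kq_{\psi_*}}N\,\Big\|\,p\Big)-\Delta_*\right].$$
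*Then $\mathcal E_K$ is convex in $\mu$ and $\mathcal E_K(\mu)\ge\Delta_*+\mathbb E_\mu\phi_K$. The point mass $\delta_{\psi_*}$ maximizes $\underline{\mathcal L}_K$ if and only if $\phi_K\ge0$ everywhere.*

At $K=0$ this is the degeneracy observed by Yin & Zhou. For Gaussian conditionals, let $r=\log(\gamma/p)-\Delta$. Taking $\Sigma=I$ in Proposition 1 yields, for $K\ge1$,
$$K_c\le K\quad\text{if}\quad\frac{e^{|\psi|^2}-1}{2K}+\mathbb E\,r(\psi+Z)<0\ \text{ for some }\psi.\tag{3}$$
The two terms measure the sampling noise and the change in fit caused by a rare component at $\psi$. A lower bound on $K_c$ is harder, because SIVI can also shrink $\Sigma$ and let $\mu$ supply the missing variance.

### 3.2. A Dimension-Free Lower Bound

**Theorem 1.** *There is a universal $\beta_0>0$ with the following property. In any dimension, if $V$ is convex and $\sup_z\|\nabla^3V(z)\|_{\rm op}\le\beta$ in standard coordinates, where $0<\beta\le\beta_0$, then SIVI is degenerate whenever*
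$$K+1\le\frac2{3\beta}.$$

We do not compute $\beta_0$. Section 5.2 shows that $2/3$ cannot be replaced by $5.13$. The theorem does not require $\Delta$ to be small, which has the following consequence.

**Corollary 1.** *For every $K$ and $\delta>0$ there is a strongly log-concave posterior that belongs to the semi-implicit family, for which SIVI is degenerate at $K$ and its maximizer is at total variation distance at least $1-\delta$ from the posterior.*

### 3.3. Sharp Thresholds in Large Samples

**Assumption R.** The dimension is fixed, and $p_n(\theta)\propto e^{-n\ell_n(\theta)}$, where $\ell_n\in C^5$ is convex with minimizer $\hat\theta_n$. Its derivatives of orders three to five are bounded uniformly in $\theta$ and $n$. Its derivatives of orders two to four at $\hat\theta_n$ converge, and the limiting Hessian $H$ is positive definite.

Let $T$ and $Q$ be the limiting third and fourth derivatives, with $H^{-1/2}$ applied to each argument. Define
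$$\tau=\|T\|_{\rm op},\qquad\rho=\max_{|e|=1}\big(-Q[e^4]\big),\qquad c_k=\inf_{t>0}\frac{e^{t^2}-1}{t^k}.$$
Thus $c_2=1$, $c_3\approx1.709$, and $c_4\approx1.544$. We call $p_n$ *symmetric* if $\ell_n$ is even about $\hat\theta_n$. In that case $\rho>0$ corresponds to positive excess kurtosis in some direction, and $\rho<0$ to negative excess kurtosis in every direction. We write $M_w$ for the fourth cumulant tensor of a random vector $w$.

**Theorem 2.** *Under Assumption R, the following hold as $n\to\infty$.*

*(i) If $\tau>0$, then $K_c\sim3c_3\sqrt n/\tau$.*

*(ii) If $p_n$ is symmetric and $\rho>0$, then $K_c\sim12c_4\,n/\rho$.*

*(iii) If $p_n$ is symmetric and $\rho<0$, then $K_c\sim n^{3/2}/\Lambda$, where*
$$\Lambda=\sup_w\frac{-2\langle Q,M_w\rangle-\|M_w\|_F^2}{24\,\mathbb E|w|^2}\in(0,\infty)$$
*and $w$ ranges over bounded, symmetrically distributed random vectors that are not identically zero. For $d=1$, this gives $K_c\sim9\sqrt3\,(n/Q)^{3/2}$.*

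In (i) and (ii), the threshold is attained by adding a rare component about one standard deviation from the mean. In (iii), it is attained by shrinking the covariance and splitting the Gaussian into components on the scale of $n^{-1/4}$ standard deviations.

One may also let the network output the covariance. For skewed posteriors, this leaves the order of the threshold unchanged.

**Proposition 2.** *Suppose that Assumption R holds with $\tau>0$, and that $\mu$ is an arbitrary joint distribution of the mean and covariance. Then the least $K$ at which the point mass at $\gamma$ ceases to be the unique maximizer is $\Theta(\sqrt n)$.*

### 3.4. Accuracy Beyond the Threshold

Let $\mathcal W\subset L^2(\gamma)$ be the orthogonal complement of the polynomials of degree at most two. The function $s=-\langle T,\mathrm{He}_3\rangle/6\in\mathcal W$ describes the skewness of the posterior, in that $p/\gamma\approx1+s/\sqrt n$. For $\kappa>0$, let $u_\kappa$ be the projection of $s$ onto the closed convex set
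$$\mathcal C_\kappa=\Big\{u\in\mathcal W:\ \mathbb E\,u(y+Z)\le\frac{e^{|y|^2}-1}{2\kappa}\ \text{ for all }y\in\mathbb R^d\Big\}.$$

**Theorem 3.** *Suppose that Assumption R holds with $\tau>0$, and let $h_n$ be the marginal of any global maximizer of $\underline{\mathcal L}_K$. Then $n\Delta\to\frac12\|s\|^2$. If $K/\sqrt n\to\kappa\in(0,\infty)$, then*
$$n\,\mathrm{KL}(h_n\|p_n)\to\tfrac12\|u_\kappa\|^2\ \ge\ \min\Big\{\tfrac12\|s\|^2,\ \frac3{4\kappa^2}\Big\}$$
*and $n\min\mathcal E_K\to\frac12\|s\|^2-\frac12\|s-u_\kappa\|^2$. For an arbitrary sequence $K=K_n$, we have $\mathrm{KL}(h_n\|p_n)/\Delta\to0$ if and only if $K/\sqrt n\to\infty$.*

In the limit, the bias of the surrogate acts as a lasso penalty on the mixing mass away from the center. SIVI leaves the part $u_\kappa$ of the skewness uncorrected, and this is all of it exactly when $\kappa\le3c_3/\tau$.

## 4. Related Work

The closest result is the degeneracy at $K=0$ of Yin & Zhou (2018). Molchanov et al. (2019) show that the surrogate is a lower bound that improves with $K$. Its regularizer is a contrastive bound on mutual information, and so has a logarithmic ceiling (van den Oord et al., 2018; Poole et al., 2019). Sobolev & Vetrov (2019) argue that many samples are needed in high dimensions, and learn a reverse model to reduce their number. Plummer (2025) studies approximation, finite-$K$ bias, and convergence of maximizers. To our knowledge, earlier work does not locate the value of $K$ at which the gain first becomes positive. Our thresholds diverge even in one dimension.

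Lange et al. (2022) study mixtures of randomly drawn components. Near the VI solution, they compute the Hessian of the KL divergence when one component is perturbed, which is the second-order expansion of $\phi_K$. For shifts of the best Gaussian, this Hessian is positive definite for every $K$, so it does not detect the thresholds found here.

Several ingredients are borrowed. Katsevich & Rigollet (2024) use the fact that (2) removes the first two Hermite orders of the log posterior ratio, and they identify the leading cubic error of Gaussian VI. Lemma 3 below is an elementary fixed-dimensional version of that expansion. Comparison with a moment-matched Gaussian follows Lindeberg's replacement argument. Integral representations of logarithms are a standard device (Merhav & Sason, 2020), as is the description of lasso residuals as projections (Tibshirani & Taylor, 2012).

## 5. Examples

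### 5.1. Bayesian Logistic Regression

Consider covariates $x_i$ and a Gaussian prior, and let $\Sigma_*$ be the covariance found by Gaussian VI. The third derivative of $\log(1+e^t)$ is at most $1/(6\sqrt3)$ in absolute value. Hence the derivative bound in Theorem 1 holds, in any dimension, with
$$\beta=\frac1{6\sqrt3}\max_{|e|=1}\sum_{i=1}^n|x_i^\top\Sigma_*^{1/2}e|^3.$$

All three regimes of Theorem 2 occur with a single intercept and a fixed centered Gaussian prior. If the frequency of successes tends to $\pi\in(0,1)\setminus\{1/2\}$, then
$$K_c\sim3c_3\,\frac{\sqrt{n\pi(1-\pi)}}{|1-2\pi|}.$$
For scale, this leading term is about $590$ at $n=10^4$ and $\pi=0.3$. Yin & Zhou use $K$ between $50$ and $500$ on their own logistic regression data.

Next, give half of the observations a known offset $o$ and the other half $-o$, and suppose that exactly $n/2$ responses are successes. The posterior is then symmetric, with $Q=2\cosh o-4$. Therefore $K_c\sim12c_4n/|Q|$ if $\cosh o<2$, and $K_c\sim9\sqrt3(n/Q)^{3/2}$ if $\cosh o>2$.

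### 5.2. Tightness of the Dimension-Free Bound

Take $\ell_n(\theta)=\theta^2/2+\theta-\sin\theta$. This function is convex, is minimized at zero, and has $H=\tau=\sup|\ell_n'''|=1$. In standard coordinates, $\beta=\sup|V'''|\sim n^{-1/2}$, so Theorem 2 gives $\beta K_c\to3c_3<5.13$.

## 6. Conclusions

For smooth log-concave posteriors and Gaussian conditionals with a learned full covariance, the regularizer of SIVI removes degeneracy only beyond a threshold that grows with the amount of data. Below it, the global maximizer is exactly that of Gaussian VI. If $\Sigma$ is restricted, for instance to be diagonal, mixing may still help to restore correlations, but for $K<K_c$ the surrogate cannot exceed the ELBO of the best Gaussian. Our results concern global maximizers of $\underline{\mathcal L}_K$. They do not cover optimization dynamics, the importance-weighted surrogate, or objectives with a learned reverse model.

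# Supplementary Material

## A. Proofs

### A.1. The Exact Criterion

*Proof of Proposition 1.* For $x\ge0$,
$$x\log x=\int_0^\infty\big[e^{-tx}-1+x(1-e^{-t})\big]\,t^{-2}\,dt,$$
since both sides vanish at $0$ and $1$ and have second derivative $1/x$. For fixed $x$ the integrand has constant sign, so Fubini's theorem applies whenever $\mathcal E_K$ is finite. Substitute $x=\tilde h(z)/p(z)$. Then $\mathbb Ex$ is affine in $\mu$, and
$$\mathbb Ee^{-tx}=\big(\mathbb E_\mu e^{-tq_\psi(z)/(Np(z))}\big)^N$$
is convex in $\mu$. Integrating over $t$ and against $p$ proves convexity.

By (1), $\mathcal E_K(\mu)$ is finite exactly when $\mathbb E_\mu\mathrm{KL}(q_\psi\|p)$ is finite. In that case $\alpha\mapsto\mathcal E_K((1-\alpha)\delta_{\psi_*}+\alpha\mu)$ is a polynomial, and its derivative at zero is $\mathbb E_\mu\phi_K$. Convexity gives the stated inequality, and hence sufficiency. Taking $\mu=\delta_\psi$ gives necessity. □

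*Proof of (3).* We have $\phi_K(\psi)=N\,\mathrm{KL}(\gamma+(q_\psi-\gamma)/N\|\gamma)+\mathbb E\,r(\psi+Z)$. For $x\ge-1/N$, Taylor's theorem gives $(1+x)\log(1+x)\le x+Nx^2/(2K)$. So the first term is at most $\chi^2(q_\psi\|\gamma)/(2K)=(e^{|\psi|^2}-1)/(2K)$. □

### A.2. The Dimension-Free Bound

We use two inequalities repeatedly. Convexity of $\mathbb EV(m+AZ)$ and (2) give $\mathbb EV(m+AZ)\ge\mathbb EV(Z)+\operatorname{tr}(A-I)$. Hence, if $A\succ0$ has eigenvalues $a_i$,
$$\mathrm{KL}(\mathcal N(m,A^2)\|p)-\Delta\ge\sum_i(a_i-1-\log a_i).\tag{4}$$
Next, $x\log x-x+1\ge3(x-1)^2/(2x+4)$ for $x\ge0$ (Tsybakov, 2009, proof of Lemma 2.5). By Cauchy–Schwarz, every $u$ with finite second moments therefore satisfies
$$2\,\mathrm{KL}(P_1\|P_0)\ge\frac{(\mathbb E_{P_1}u-\mathbb E_{P_0}u)^2}{\frac13\mathbb E_{P_1}u^2+\frac23\mathbb E_{P_0}u^2}.\tag{5}$$

Let $J$ be uniform on $\{1,\dots,N\}$ and $z\sim q_{\psi_J}$. Then $B_K=\mathbb E\,b(\psi_1,\dots,\psi_N)$, where $b$ is the mutual information $I(J;z)$ with the $\psi_k$ held fixed. The function $b$ is bounded and continuous in the $\psi_k$ and $\Sigma$, while $\mathrm{KL}(q_\psi\|p)$ has compact sublevel sets in $(\psi,\Sigma)$. By (1), tightness, and lower semicontinuity, $\mathcal E_K$ attains its minimum, both jointly and over $\mu$ for each $\Sigma$.

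Call $(\mu,\Sigma)$ *competitive* if $\mathcal E_K(\mu,\Sigma)\le\Delta$ and $\mu$ minimizes $\mathcal E_K(\cdot,\Sigma)$. **To prove degeneracy, it suffices to show that every competitive $\mu$ is a point mass.** Indeed, the only competitive pair is then $(\delta_0,I)$. Any pair with $\mathcal E_K\le\Delta$ must thus have $\Sigma=I$ and attain the minimum over $\mu$, so it is competitive too.

For a competitive pair, write
$$a=\mathbb E\psi,\quad y=\psi-a,\quad S=\operatorname{Cov}y,\quad v=\mathbb E|y|^2,\quad g=\mathcal N(a,\Sigma+S).$$
Also let $G\sim\mathcal N(0,S)$, $F(y)=\mathbb E_ZV(a+y+\Sigma^{1/2}Z)$, and $L=1+\log N$. The next two lemmas concern any sequence of posteriors and competitive pairs, in possibly varying dimension, such that
$$N\to\infty,\qquad\sup\|\nabla^3V\|_{\rm op}\le\beta=O(N^{-1/3}).\tag{6}$$

**Lemma 1** (Gain from mixing). *Under (6), eventually $|y|\le6L$ almost surely, and*
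$$D_K+\mathrm{KL}(h\|g)+[\mathrm{KL}(g\|p)-\Delta]\le\mathbb EF(G)-\mathbb EF(y)\le\frac{2.6}6\,\beta\,\mathbb E|y|^3.\tag{7}$$
*Moreover, $\|\Sigma+S-I\|_{\rm op}\to0$ and $\mathrm{TV}(h,g)=O(N^{-1/7})$.*

*Proof.* Let $f(\psi)=\mathrm{KL}(q_\psi\|p)$. This function is convex, and its third derivative is bounded by $\beta$. The chain rule gives
$$b=I(\mathbf 1_{J=1};z)+\tfrac KN\,I(J;z\mid J\ne1).$$
The second term does not involve $\psi_1$. The first lies between zero and the binary entropy of $1/N$, which is at most $L/N$. So changing one argument changes $b$ by at most $L/N$.

Suppose that $\{f>\min f+L\}$ has mass $\alpha>0$. Moving this mass to a minimizer of $f$ lowers $\mathbb Ef$ by more than $\alpha L$, and changes $B_K$ by at most $\alpha L$. This contradicts optimality. Thus $\mu$ is supported on the convex set $\{f\le\min f+L\}$. By (1), $\min f\le\Delta+L$.

Suppose that this set contains two points $m\pm3Le$ with $|e|=1$. A standard normal $\zeta$ and a random sign have the same first two moments. Convexity of KL and Taylor's theorem therefore give
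$$\begin{aligned}\mathrm{KL}(\mathcal N(m,\Sigma+9L^2ee^\top)\|p)&\le\mathbb Ef(m+3L\zeta e)\\&\le\tfrac12[f(m+3Le)+f(m-3Le)]+O(\beta L^3)\\&\le\Delta+2L+o(1).\end{aligned}$$
By (4), the left side is at least $\Delta+3L-1-\log(3L)$, a contradiction for large $N$. Hence the set has diameter at most $6L$, and $|y|\le6L$.

Since $h$ and $g$ share their first two moments, $\mathbb E_h\log g=\mathbb E_g\log g$. It follows that
$$\mathrm{KL}(h\|p)=\mathrm{KL}(h\|g)+\mathrm{KL}(g\|p)+\mathbb EF(y)-\mathbb EF(G).$$
Together with $\mathcal E_K\le\Delta$, this gives the first inequality in (7).

Taylor's theorem bounds $\mathbb EF(G)-\mathbb EF(y)$ by $\beta(\mathbb E|y|^3+\mathbb E|G|^3)/6$. If $v>0$, then $|G|^2/v$ is a convex combination of squared standard normals. Jensen's inequality gives $\mathbb E|G|^3\le\sqrt{8/\pi}\,v^{3/2}\le1.6\,\mathbb E|y|^3$, which proves the second inequality.

The three terms on the left of (7) are nonnegative, so each is $O(\beta L^3)$. The remaining claims follow from (4) and Pinsker's inequality. □

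**Lemma 2** (Cost of mixing). *Under (6), for every fixed integer $k\ge2$,*
$$2ND_K\ge(2^{-k/2}c_k-o(1))\,\mathbb E|y|^k.\tag{8}$$
*If also $v\to0$, then for every fixed $k\ge2$ and $R<\infty$,*
$$2ND_K\ge(c_k-o(1))\,\mathbb E|y|^k,\qquad2ND_K\ge(1-o(1))\,\mathbb E\big[(e^{|y|^2}-1)\mathbf 1_{|y|\le R}\big].\tag{9}$$

*Proof.* Since the $\psi_j$ are independent, $D_K=I(\psi_1,\dots,\psi_N;z)\ge\sum_jI(\psi_j;z)$. That is,
$$2ND_K\ge\mathbb E\,\omega(y),\qquad\omega(y)=2N^2\,\mathrm{KL}\big(h+(q-h)/N\,\|\,h\big),$$
where $q=q_{a+y}$. By (5), for every test function $u$,
$$\omega(y)\ge\frac{(\mathbb E_qu-\mathbb E_hu)^2}{\mathbb E_hu^2+\mathbb E_qu^2/N}.\tag{10}$$

Let $t=|y|\in(0,6L]$ and $X=(z-a)^\top y/t$. Under $q$, we have $X\sim\mathcal N(t,\sigma^2)$, where $\sigma\le1+o(1)$, and $\sigma\to1$ if $v\to0$. Under $h$, $X$ is centered with variance $1+o(1)$, and its law is within $O(N^{-1/7})$ in total variation of the matching Gaussian. These statements are uniform in $y$.

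We prove the pointwise bounds on $\omega$ that correspond to (8) and (9). For uniformity in $y$, it suffices to check them along subsequences of points with $t\to t_0\in[0,\infty]$ and $\sigma\to\sigma_0\le1$.

If $t_0=0$, the choice $u=X$ gives $\liminf\omega/t^2\ge1$.

If $0<t_0<\infty$, take $u$ to be a bounded continuous function of $X$, pass to the limit, and optimize over $u$. This gives
$$\liminf\omega\ge\chi^2\big(\mathcal N(t_0,\sigma_0^2)\,\|\,\mathcal N(0,1)\big).$$
The right side equals $e^{t_0^2}-1$ if $\sigma_0=1$. It is always at least $e^{t_0^2/2}-1$, because $\chi^2\ge e^{\mathrm{KL}}-1$.

If $t_0=\infty$, take $u=\mathbf 1_{X\ge t}$. Then $\mathbb E_qu=1/2$ and $\mathbb E_hu\le e^{-t^2/4}+O(N^{-1/7})$. As $t\le6L$, we get $\omega/t^k\to\infty$.

Since $\inf_t(e^{t^2/2}-1)/t^k=2^{-k/2}c_k$, the three cases prove both displays. □

*Proof of Theorem 1.* Suppose that no $\beta_0$ works. By monotonicity in $K$, there is a sequence of competitive pairs with $\beta\to0$, $N=\lfloor2/(3\beta)\rfloor$, and $y\not\equiv0$. Dividing (7) and (8) by $\mathbb E|y|^3$ gives
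$$2^{-3/2}c_3-o(1)\le2N\beta\cdot\frac{2.6}6<0.58.$$
But $2^{-3/2}c_3>0.60$. □

*Proof of Corollary 1.* Let $p$ be the product of $d$ copies of $\frac12\mathcal N(-\alpha,1)+\frac12\mathcal N(\alpha,1)$, with $0<\alpha\le1/2$. This is a Gaussian location mixture. Each factor has potential $z^2/2-\log\cosh(\alpha z)$, whose second derivative lies in $[3/4,1]$ and whose third derivative is $O(\alpha^3)$.

By stationarity and convexity, the best Gaussian is the product of the best one-dimensional Gaussians, whose variance lies in $[1,4/3]$. Since $\sum_i|e_i|^3\le1$ for unit $e$, we may take $\beta=O(\alpha^3)$ independently of $d$. Fix $\alpha$ small enough for Theorem 1 to apply at $K$. As $d\to\infty$, the total variation distance between the $d$-fold products of two distinct laws tends to one. □

### A.3. Large-Sample Thresholds

From now on Assumption R holds, $\epsilon=n^{-1/2}$, and constants may depend on the model.

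**Lemma 3.** *In standard coordinates, $\sup\|\nabla^kV\|_{\rm op}=O(\epsilon^{k-2})$ for $k=3,4,5$, and $\nabla^3V(0)/\epsilon\to T$, $\nabla^4V(0)/\epsilon^2\to Q$. Also $r/\epsilon\to-s$ pointwise, with a fixed polynomial envelope, and*
$$\Delta=\epsilon^2\big(\tfrac12\|s\|^2+o(1)\big),\qquad\mathbb E_pu=\mathbb E_\gamma u+\epsilon\langle s,u\rangle+o(\epsilon)$$
*for every polynomial $u$. If $p_n$ is symmetric, then $r/\epsilon^2\to\langle Q,\mathrm{He}_4\rangle/24$ in the same sense, and $\Delta=O(\epsilon^4)$.*

*Proof.* First use the coordinates $\theta=\hat\theta_n+(nH)^{-1/2}z$, and normalize $V(0)=0$. Then $|V(z)-|z|^2/2|\le o(1)(|z|^2+|z|^3)$, and convexity gives $V(z)\ge|z|-3$ for large $n$. By dominated convergence, $\mathrm{KL}(\mathcal N(0,I)\|p)\to0$. By Pinsker's inequality, the best Gaussian then tends to $\mathcal N(0,I)$ in total variation. Standard coordinates thus differ from these by an affine map that tends to the identity, which proves the claims on derivatives.

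By (2), $r$ is the orthogonal projection onto $\mathcal W$ of $V$, and hence of the remainder in the second-order Taylor expansion of $V$ at zero. After division by $\epsilon$, this remainder is $O(|z|^3)$ and tends to $T[z^3]/6$, whose projection is $-s$. In the symmetric case $V$ is even, by uniqueness of the best Gaussian. The remainder divided by $\epsilon^2$ is then $O(|z|^4)$ and tends to $Q[z^4]/24$.

Finally, $p=\gamma e^{-r-\Delta}$ and $e^\Delta=1+\mathbb E_\gamma(e^{-r}-1+r)$. The linear lower bound on $V$ gives $\gamma\,|e^{-r}-1+r|=O(r^2e^{-|z|/2})$. The remaining claims follow by dominated convergence. □

*Preliminary bounds for competitive pairs.* Below, $N\to\infty$, and either $N=O(\sqrt n)$, or $p_n$ is symmetric and $N=O(n^{3/2})$. In both cases (6) holds and $N\Delta\to0$. Since $D_K\le\Delta$, (8) gives
$$\mathbb E|y|^k=O(N\Delta)=o(1)\qquad(k\ge2).\tag{11}$$
In particular, (9) applies. By (7), $\mathrm{KL}(g\|p)\to0$, so $a\to0$ and $\Sigma\to I$. Thus all moments of $h$ tend to those of $\gamma$. As $\mathrm{KL}(h\|p)\le\Delta$, applying (5) to $(h,p)$ and to $(\gamma,p)$, with linear and quadratic $u$, gives
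$$a=O(\sqrt\Delta),\qquad\Sigma+S-I=O(\sqrt\Delta).\tag{12}$$

*A bound for constructions.* Put $\xi=q_\psi/\gamma-1$. This is a smooth $L^4(\gamma)$-valued function of $(\psi,\Sigma)$ for $\Sigma$ near $I$. We have $\mathcal E_K-\Delta=\mathbb E\,\mathrm{KL}(\tilde h\|\gamma)+\mathbb E_hr$, and $(1+x)\log(1+x)\le x+x^2/2+|x|^3/2$ for $x\ge-1$. Hence
$$\mathcal E_K-\Delta\le\tfrac12\|\mathbb E\xi\|^2+\langle\mathbb E\xi,r\rangle+\frac{\mathbb E\|\xi\|^2}{2N}+O(\mathcal R^{3/4}),\tag{13}$$
where
$$\mathcal R=\|\mathbb E\xi\|_4^4+N^{-2}(\mathbb E\|\xi\|_4^2)^2+N^{-3}\,\mathbb E\|\xi\|_4^4.$$
For the last term in (13), the fourth-moment formula for independent averages and Minkowski's inequality give $\mathbb E\|\tilde h/\gamma-1\|_4^4=O(\mathcal R)$, and Hölder's inequality then bounds the third moment.

*Proof of Theorem 2(i).* Let $N\sim\kappa\sqrt n$, and take a competitive pair. We have $\nabla^3F(0)=\epsilon(T+o(1))$, and $G$ has zero third moments. Also $\mathbb E|G|^4\le3\mathbb E|y|^4\le18L\,\mathbb E|y|^3$. Taylor expansion to third order gives
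$$\mathbb EF(G)-\mathbb EF(y)\le\frac\epsilon6(\tau+o(1))\,\mathbb E|y|^3.$$
By (7) and (9), either $y\equiv0$ or $c_3\le\kappa\tau/3+o(1)$. So SIVI is eventually degenerate if $\kappa<3c_3/\tau$.

Conversely, choose $t$ attaining $c_3$ and a unit vector $e$ with $T[e^3]=-\tau$. By Lemma 3, $\mathbb E\,r(te+Z)\sim-\epsilon\tau t^3/6$. So (3) eventually applies if $\kappa>3c_3/\tau$. □

*Proof of Theorem 2(ii).* We first derive an inequality for all symmetric posteriors, with $N\to\infty$ and $N=O(n^{3/2})$. Since $\nabla^3V$ is odd, (12) gives $\nabla^3F(0)=O(\epsilon^2|a|)=O(\epsilon^4)$. Expand $\mathbb EF(G)-\mathbb EF(y)$ to fourth order. The cubic term is $O(\epsilon^4Lv)=o(v/N)$, which is $o(D_K)$ by (9). The remainder is $O(\epsilon^3L\,\mathbb E|y|^4)$. As $M_y=\mathbb Ey^{\otimes4}-\mathbb EG^{\otimes4}$, (7) becomes
$$(1-o(1))D_K+\mathrm{KL}(h\|g)\le-\frac{\epsilon^2}{24}\langle Q,M_y\rangle+o(\epsilon^2\,\mathbb E|y|^4).\tag{14}$$
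We also have
$$-\langle Q,M_y\rangle\le\rho\,\mathbb E|y|^4+O(v^2).\tag{15}$$

Now let $\rho>0$ and $N\sim\kappa n$. Then $\epsilon^2v^2=o(v/N)=o(D_K)$. By (9), (14), and (15), either $y\equiv0$ or $c_4\le\kappa\rho/12+o(1)$. So SIVI is eventually degenerate if $\kappa<12c_4/\rho$.

Conversely, choose $t$ attaining $c_4$ and a unit vector $e$ with $Q[e^4]=-\rho$. Then $\mathbb E\,r(te+Z)\sim-\epsilon^2\rho t^4/24$, and (3) eventually applies if $\kappa>12c_4/\rho$. □

*Proof of Theorem 2(iii).* Taking $w=\pm te$ with small $t$ shows that $\Lambda>0$. The numerator in the definition of $\Lambda$ is at most $\|Q\|_F^2$, and by (15) it is also at most a constant times $(\mathbb E|w|^2)^2$. So $\Lambda<\infty$. When $d=1$, a variable with fourth cumulant $-2x^2$, where $x>0$, has variance at least $x$, with equality for $w=\pm\sqrt x$. Hence $\Lambda=\max_{x>0}(Qx-x^3)/6=Q^{3/2}/(9\sqrt3)$.

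Let $N\sim\kappa n^{3/2}$, and suppose that competitive pairs with $y\not\equiv0$ exist along a subsequence. Put $w=y/\sqrt\epsilon$, so that $\mathbb E|w|^2=O(1)$ by (11). Dividing (14) by $\epsilon^4$ and using (9) with $k=2$ gives
$$\frac{1-o(1)}{2\kappa}\,\mathbb E|w|^2+\epsilon^{-4}\,\mathrm{KL}(h\|g)\le-\frac{\langle Q,M_w\rangle}{24}+o(\mathbb E|w|^4).\tag{16}$$
Since $\rho<0$, (15) and (16) imply that $\mathbb E|w|^4=O(1)$ and that $\mathbb E|w|^2$ is bounded away from zero. By (16), so is $\|M_w\|_F$.

Apply (5) to $(h,g)$ with
$$u=\big\langle M_w,\mathrm{He}_4\big((\Sigma+S)^{-1/2}(z-a)\big)\big\rangle.$$
For a centered isotropic vector, the mean of $\mathrm{He}_4$ is its fourth cumulant tensor. Therefore $\mathbb E_gu=0$ and $\mathbb E_hu=\epsilon^2(\|M_w\|_F^2+o(1))$. Both second moments are $24\|M_w\|_F^2+o(1)$. It follows that $\epsilon^{-4}\mathrm{KL}(h\|g)\ge\|M_w\|_F^2/48-o(1)$.

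Multiplying $w$ by an independent random sign makes it symmetric, and changes neither $M_w$ nor $\mathbb E|w|^2$. Thus (16) gives $1/\kappa\le\Lambda$. So SIVI is eventually degenerate if $\kappa<1/\Lambda$.

Conversely, let $\kappa>1/\Lambda$, and fix an admissible $w$ whose ratio in the definition of $\Lambda$ exceeds $1/\kappa$. Set $t=\sqrt\epsilon$, $\psi=tw$, and $\Sigma=I-t^2\operatorname{Cov}w$. The moment generating function of $h$ is
$$e^{|\lambda|^2/2}\big(1+t^4M_w[\lambda^4]/24+O(t^6)\big).$$
This identifies the Taylor coefficients in $t$ of $\mathbb E\xi$, so that $\mathbb E\xi=\epsilon^2\langle M_w,\mathrm{He}_4\rangle/24+o(\epsilon^2)$ in $L^4(\gamma)$. Also $\xi=t\,w^\top z+O(t^2)$ in $L^4(\gamma)$. Thus $\mathcal R=O(\epsilon^8)$, and (13) gives
$$\limsup\epsilon^{-4}(\mathcal E_K-\Delta)\le\frac{\|M_w\|_F^2}{48}+\frac{\langle Q,M_w\rangle}{24}+\frac{\mathbb E|w|^2}{2\kappa}<0.\qquad\square$$

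*Proof of Proposition 2.* The upper bound follows from Theorem 2(i), since the family has been enlarged. For the lower bound, let $N\sim\kappa\sqrt n$. By Proposition 1, it suffices to show that, for small enough $\kappa$, eventually $\phi_K>0$ at every $q=\mathcal N(m,A^2)\ne\gamma$.

Put $t=|m|+\|A-I\|_{\rm op}$. By (2), $\mathbb E_qr$ and its gradient in $(m,A)$ vanish at $(0,I)$, and $\|\nabla^2r(z)\|_{\rm op}=O(\epsilon(1+|z|))$. Hence $\mathbb E_qr=O(\epsilon(t^2+t^3))$. We also have $\mathrm{KL}(q\|\gamma)\ge t^2/4$.

It follows that $\mathrm{KL}(q\|p)-\Delta=\mathrm{KL}(q\|\gamma)+\mathbb E_qr$ eventually exceeds $L$ when $t=3\sqrt L$. By convexity, it does so for all larger $t$. For such $q$, the binary entropy bound from Lemma 1 gives $\phi_K\ge\mathrm{KL}(q\|p)-\Delta-L>0$.

For $0<t\le3\sqrt L$, use (10) with $\gamma$ in place of $h$, taking $u=e^\top z$ or $u=((e^\top z)^2-1)/\sqrt2$ with $|e|=1$. The denominators are $1+o(1)$, so
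$$N\,\mathrm{KL}\Big(\frac{q+K\gamma}N\Big\|\gamma\Big)\ge\frac cN\big(|m|^2+\|mm^\top+A^2-I\|_{\rm op}^2\big)\ge\frac{c'}N(t^2+t^4)$$
for absolute constants $c,c'>0$. For bounded $t$, the last step uses $\|A-I\|_{\rm op}\le\|mm^\top+A^2-I\|_{\rm op}+|m|^2$. For large $t$, it uses $\|mm^\top+A^2\|_{\rm op}\ge\max(|m|^2,\|A\|_{\rm op}^2)$. When $\kappa$ is small, this bound exceeds $|\mathbb E_qr|$, so $\phi_K>0$. □

### A.4. The Limiting Error

*Proof of Theorem 3.* The limit of $n\Delta$ is in Lemma 3. Let $\eta_y$ be the projection of $e^{y^\top z-|y|^2/2}$ onto $\mathcal W$, so that $\langle u,\eta_y\rangle=\mathbb E\,u(y+Z)$ for $u\in\mathcal W$. Comparing power series gives
$$\|\eta_y\|^2=\sum_{k\ge3}\frac{|y|^{2k}}{k!}\le\frac16\big(e^{|y|^2}-1\big)^2.\tag{17}$$
For a nonnegative measure $\nu$ on $\mathbb R^d\setminus\{0\}$, put
$$P(\nu)=\frac1{2\kappa}\int(e^{|y|^2}-1)\,d\nu,\qquad f_\nu=\int\eta_y\,d\nu.$$
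By (17), $f_\nu$ is well defined when $P(\nu)<\infty$.

Taking the infimum over finitely supported $\nu$, the convex function $f\mapsto\inf\{P(\nu):f_\nu=f\}$ has as its conjugate the convex indicator of $\mathcal C_\kappa$. Fenchel duality applies because the quadratic term below is continuous. It gives
$$\Phi:=\inf_{\nu\text{ finitely supported}}\Big[\tfrac12\|s-f_\nu\|^2+P(\nu)\Big]=\max_{u\in\mathcal C_\kappa}\Big[\langle s,u\rangle-\tfrac12\|u\|^2\Big].$$
The maximum is attained at $u_\kappa$, so $\Phi=\frac12\|s\|^2-\frac12\|s-u_\kappa\|^2$.

*Upper bound.* Fix a finitely supported $\nu$. Let $Y$ have law $\epsilon\nu$ away from zero, with the remaining mass at zero. Set $\psi=Y-\mathbb EY$ and $\Sigma=I-\operatorname{Cov}Y$.

To first order, $\mathbb E\xi$ is $\epsilon\int e^{y^\top z-|y|^2/2}d\nu$ plus a polynomial of degree at most two. It also lies in $\mathcal W$, since $h$ is centered and isotropic. Thus $\mathbb E\xi=\epsilon f_\nu+O(\epsilon^2)$ in $L^4(\gamma)$. Moreover, $\mathbb E\|\xi\|^2=2\kappa\epsilon P(\nu)+O(\epsilon^2)$ and $\mathcal R=O(\epsilon^4)$. By (13) and Lemma 3,
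$$n\mathcal E_K\le\tfrac12\|s-f_\nu\|^2+P(\nu)+o(1).$$
Hence $\limsup n\min\mathcal E_K\le\Phi$.

*Lower bound.* Global maximizers are competitive. Let $\nu_n$ be the law of $y$ divided by $\epsilon$. By (11), $\int|y|^kd\nu_n=O(1)$ for every $k\ge2$. Any subsequence therefore has a further subsequence along which $\nu_n\to\nu$ vaguely on $\mathbb R^d\setminus\{0\}$, with convergence of the integrals of all monomials of degree at least three. By (9),
$$\liminf nD_K\ge P(\nu),\tag{18}$$
and in particular $P(\nu)<\infty$.

Let $u\in\mathcal W$ be a polynomial. By (11) and (12), both $a$ and $\Sigma-I$ are $O(\epsilon)$. So the coefficients of the polynomial
$$y\mapsto\mathbb E_Zu(a+y+\Sigma^{1/2}Z)-\langle u,\eta_y\rangle$$
are $O(\epsilon)$. Its constant term is $O(\epsilon^2)$, because $u$, $\nabla u$, and $\nabla^2u$ have mean zero under $\gamma$. Since $\mathbb Ey=0$ and all higher moments of $y$ are $O(\epsilon)$, its expectation is $O(\epsilon^2)$.

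The polynomial $y\mapsto\langle u,\eta_y\rangle$ has only terms of degree at least three. Hence $\mathbb E_hu=\epsilon\langle u,f_\nu\rangle+o(\epsilon)$. Apply (5) to $(h,p)$, use Lemma 3, and optimize over polynomials $u\in\mathcal W$, which are dense in $\mathcal W$. This gives
$$\liminf n\,\mathrm{KL}(h\|p)\ge\tfrac12\|s-f_\nu\|^2.\tag{19}$$

Since $u_\kappa\in\mathcal C_\kappa$, we have $P(\nu)\ge\langle f_\nu,u_\kappa\rangle$. The right sides of (18) and (19) therefore sum to at least
$$\tfrac12\|s-f_\nu\|^2+\langle f_\nu,u_\kappa\rangle=\Phi+\tfrac12\|s-f_\nu-u_\kappa\|^2.$$
The upper bound forces $s-f_\nu=u_\kappa$, and forces both (18) and (19) to be limits with equality. As the original subsequence was arbitrary, the two stated limits follow.

*Consequences.* By (17), $\mathcal C_\kappa$ contains the centered ball of radius $\sqrt6/(2\kappa)$ in $\mathcal W$. Either $u_\kappa=s$, or $u_\kappa$ lies on the boundary of $\mathcal C_\kappa$ and has at least this norm. This proves the lower bound on $\frac12\|u_\kappa\|^2$. Together with Theorem 2(i), which covers $K/\sqrt n\to0$, it shows that $\mathrm{KL}(h_n\|p_n)/\Delta$ stays away from zero along any subsequence on which $K/\sqrt n$ is bounded.

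Conversely, $t^{-3}\eta_{ty}\to\langle y^{\otimes3},\mathrm{He}_3\rangle/6$ as $t\to0$, and every real symmetric tensor of order three is a finite sum of cubes. So $s$ is a limit of functions $f_\nu$ with finitely supported $\nu$, and hence $\Phi\to0$ as $\kappa\to\infty$. By monotonicity in $K$, the condition $K/\sqrt n\to\infty$ then gives $n\,\mathrm{KL}(h_n\|p_n)\le n\min\mathcal E_K\to0$. □
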